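# Automatic degree recovery for fixed-dimensional additive models from Gaussian process bandwidths

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We show that the polynomial structure of an additive model can be read from the hyperparameters of a single Gaussian process fit. The amplitude $\tau$ and inverse bandwidths $\lambda_d$ of a squared exponential kernel are chosen by global maximization of the marginal likelihood, subject to a polynomially growing bound on the inverse bandwidths and a soft barrier at very large amplitudes. Suppose that the dimension is fixed, that the regression function is fixed, nonzero and Hölder continuous, and that the possibly dependent predictors have a smooth positive density on a cube. Then $\log\hat\tau/\log(1/\hat\lambda_d)$ converges to $p$ whenever the $d$th component is a polynomial of degree $p\ge1$. One thresholding rule consistently identifies the noise predictors, the predictors of each degree, and those beyond any given degree. When the regression function is a polynomial, the limiting exponents of the hyperparameters solve an explicit convex programme. Without additivity, one constrained fit per predictor still identifies the noise predictors, and gives the degree in any variable for which the partial derivative is a polynomial.

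**Keywords:** Additive model; Automatic relevance determination; Bandwidth selection; Empirical Bayes; Flat limit; Marginal likelihood; Structure recovery; Variable selection

## 1. Introduction

An infinite bandwidth turns a local polynomial smoother into a global polynomial fit. Building on Stefanski et al. (2014), Wu & Stefanski (2015) used this fact to sort the predictors of an additive model into those that are unimportant, linear, quadratic, and so on up to a chosen degree $M$. This refined the linear versus nonlinear classification of Zhang et al. (2011) and Huang et al. (2012). Their procedure solves $M+1$ problems, each with its own smoother and its own budget for the inverse bandwidths, and each extracts one binary decision per predictor. We ask whether one bandwidth per predictor, selected once, can carry the whole classification.

Consider a random sample $\{(X_i,Y_i):i=1,\dots,n\}$ from

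$$Y=m(X)+\varepsilon,\qquad X\in\mathcal C=[-1,1]^D. \tag{1}$$

Let $p_d$ be the degree of $m$ as a polynomial in $x_d$. Thus $p_d=0$ for a noise predictor, and $p_d=\infty$ if $m$ is not polynomial in $x_d$. The model is additive if $m(x)=\sum_dm_d(x_d)$. The goal is to recover $p_1,\dots,p_D$.

We use Gaussian process regression with a squared exponential kernel whose amplitude $\tau$ and inverse bandwidths $\lambda_d$ maximize the marginal likelihood. This is known as automatic relevance determination (MacKay, 1994; Neal, 1996; Rasmussen & Williams, 2006); Cai (2026) gives a recent account. Piironen & Vehtari (2016) and Paananen et al. (2019) observed that it gives small inverse bandwidths to important predictors with linear effects, and advised against using $\hat\lambda_d$ to measure relevance.

Our main result is that the rate at which $\hat\lambda_d$ vanishes encodes the degree. For an additive model,

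$$\frac{\log\hat\tau}{\log(1/\hat\lambda_d)}\to p_d\qquad(1\le p_d<\infty) \tag{2}$$

in probability, while $\hat\tau\hat\lambda_d$ separates noise predictors from all others. We assume that $D$ and $m$ are fixed, that $m$ is nonzero and Hölder continuous, and that the design density is smooth and positive. The errors need only a fourth moment. The result concerns global optimizers, with two safeguards described in § 2·2.

The closest earlier work is on the flat limit, in which Gaussian kernel methods become polynomial methods (Driscoll & Fornberg, 2002; Barthelmé & Usevich, 2021). Barthelmé et al. (2023) showed that, for fixed data, the relative scaling of $\tau$ and $\lambda$ determines the degree of the limiting polynomial regression. They set the marginal likelihood aside because it diverges in that limit. We determine which scaling it selects as $n\to\infty$.

Several authors have studied maximum likelihood with noiseless data. Xu & Stein (2017) related the amplitude estimate at a fixed bandwidth to the degree of a monomial response. Karvonen & Oates (2023) showed that constant data produce infinite bandwidths for Matérn-type kernels, and Pramanick & Karvonen (2026) studied bandwidth estimation for the Gaussian kernel.

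With noise, van der Vaart & van Zanten (2009) and Bhattacharya et al. (2014) obtained adaptive rates from priors on the bandwidths. Jiang & Tokdar (2021) proved selection consistency using a prior on subsets of predictors, and Hall et al. (2007) showed that crossvalidation smooths out independent noise predictors in kernel regression. These results do not address degrees. To our knowledge, (2) and the exponents in Theorem 2 are new.

## 2. Bandwidth selection by marginal likelihood

### 2·1. The smoother

For $\lambda\in[0,\infty)^D$ let $k_\lambda(x,y)=\exp\{-\sum_d\lambda_d^2(x_d-y_d)^2/2\}$, and let $K_\lambda$ be the matrix with entries $k_\lambda(X_i,X_{i'})$. The working model treats $m$ as a centred Gaussian process with covariance $\tau^2k_\lambda$, and the errors as $N(0,\sigma^2)$. Neither assumption is required to hold. With $g=\tau^2/\sigma^2$ and $\mathbf Y=(Y_1,\dots,Y_n)^{\rm T}$, we minimize

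$$n\log\sigma^2+w(g)\log\det(I_n+gK_\lambda)+\sigma^{-2}\,\mathbf Y^{\rm T}(I_n+gK_\lambda)^{-1}\mathbf Y. \tag{3}$$

When $w(g)=1$, this is minus twice the log marginal likelihood, up to a constant.

### 2·2. The search region

Write $\Lambda(\lambda)=\prod_d(1+\lambda_d)$ and fix $b<1$. The minimization is over

$$\sigma>0,\qquad 0\le g<n^{D+7},\qquad \Lambda(\lambda)\le n^b. \tag{4}$$

The last bound keeps the smoother away from interpolation. Any $b$ close enough to 1 will do; see Condition A4.

We take $w(g)=1$ for $g\le n^{D+6}$, and $w(g)=(D+7-\log g/\log n)^{-1}$ for larger $g$. This barrier can only increase (3). Hence any ordinary marginal likelihood maximizer over (4) that has $g\le n^{D+6}$ also minimizes (3).

Let $(\hat\sigma,\hat g,\hat\lambda)$ be any global minimizer, let $\hat\tau=\hat\sigma\hat g^{1/2}$, and let $\hat m$ be the corresponding posterior mean.

## 3. Automatic structure recovery

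For a multi-index $j$ write $\lambda^j=\prod_d\lambda_d^{j_d}$. The working process can be represented as

$$\tau\exp\Big(-\sum_d\lambda_d^2x_d^2/2\Big)\sum_j(j!)^{-1/2}\lambda^jZ_jx^j,$$

with independent standard normal $Z_j$. For small $\lambda$, the coefficient of $x^j$ therefore has prior standard deviation of order $\tau\lambda^j$. Fitting a term of degree $p$ in $x_d$ requires that $\tau\lambda_d^p$ not be too small, whereas the determinant in (3) favours small $\lambda_d$. This suggests that $\hat\tau\hat\lambda_d^{p_d}$ is of order one on a logarithmic scale, and motivates the following procedure.

*Step* 1. Minimize (3) over (4).

*Step* 2. With $\epsilon_n=\exp\{-(\log n)^{1/2}\}$, set

$$\hat p_d=\sup\{k\in\{1,2,\dots\}:\hat\tau\hat\lambda_d^k\ge\epsilon_n\},\qquad\sup\emptyset=0. \tag{5}$$

Thus $\hat p_d$ is the highest order of derivative in $x_d$ that the fitted prior regards as nonnegligible. In the notation of Wu & Stefanski (2015), let $\mathscr A_k=\{d:p_d=k\}$ and $\mathscr B_M=\{d:p_d>M\}$. Define $\hat{\mathscr A}_k$ and $\hat{\mathscr B}_M$ in the same way from the $\hat p_d$.

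## 4. Theoretical properties

Let $q$ be the number of predictors with $p_d=\infty$, let $\beta$ be a Hölder exponent of $m$, and put $r_n=n^{-\beta/(2\beta+q)}$. Derivatives $\partial^jm$ are understood as distributions on the open cube. We begin with a preparatory result that does not need additivity.

**Proposition 1.** *Assume Conditions* A1–A4 *in the Appendix. There are constants $c,C>0$ such that each of the following holds with probability tending to one:*

(i) *the $L^2$ distance between $\hat m$ and $m$ is at most $r_n(\log n)^C$;*

(ii) *$\hat\tau\hat\lambda^j\ge(\log n)^{-D-1}$, for any fixed $j$ with $\partial^jm\ne0$;*

(iii) *$\hat\lambda_d\le n^{-c}$ whenever $p_d<\infty$.*

Part (iii) puts noise predictors and polynomial predictors in the same class. The main theorem resolves this class.

**Theorem 1.** *Assume Conditions* A1–A4, *and suppose that $m$ is additive.*

(i) *If $p_d=0$, then $\hat\tau\hat\lambda_d\le r_nn^{o_{\rm p}(1)}$.*

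(ii) *If $1\le p_d<\infty$, then $\hat\tau\hat\lambda_d^{p_d}=n^{o_{\rm p}(1)}$, and* (2) *holds.*

(iii) *If $p_d=\infty$, then $\hat p_d\to\infty$ in probability.*

*Moreover, for every fixed $M$,*

$$\operatorname{pr}\big(\hat{\mathscr A}_k=\mathscr A_k\text{ for }k=0,\dots,M,\ \hat{\mathscr B}_M=\mathscr B_M\big)\to1.$$

*Remark* 1. The same fit serves for every $M$, and no estimate is required to be exactly zero. The theorem also covers models in which every component is polynomial. In that case a positive budget that must be spent in full necessarily leaves some inverse bandwidth positive.

*Remark* 2. Under the conditions of Theorem 1, $p_d<p_{d'}$ implies $\hat\lambda_d/\hat\lambda_{d'}\to0$ in probability. The usual relevance ranking is therefore eventually a ranking by degree, whatever the sizes of the effects.

For polynomial $m$ we can also locate the individual exponents. Write $\hat g=n^{\hat a}$ and $\hat\lambda_d^2=n^{-\hat\alpha_d}$. The proofs show that $\hat\sigma$ is bounded away from zero and infinity, so $\hat\tau^2=n^{\hat a+o_{\rm p}(1)}$. For $\alpha\in(0,\infty]^D$, with the convention $0\times\infty=0$, define

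$$F(a,\alpha)=\sum_{j\in\{0,1,\dots\}^D}(1+a-j^{\rm T}\alpha)_+,$$

and consider the convex, piecewise linear programme

$$\min F(a,\alpha)\quad\text{subject to}\quad j^{\rm T}\alpha\le a\ \text{ for all }j\text{ with }\partial^jm\ne0. \tag{6}$$

**Theorem 2.** *Assume Conditions* A1–A4, *and suppose that $m$ is a polynomial, not necessarily additive. Then* (6) *has a solution, and $(\hat a,\hat\alpha)$ converges in probability to the set of solutions, where $[0,\infty]$ carries its usual compact topology.*

All proofs are in the Appendix.

## 5. Examples

The function $F$ is strictly decreasing in $\alpha_d$ while $\alpha_d<1+a$. For an additive polynomial, a solution of (6) therefore has $\alpha_d=a/p_d$ for important predictors and $\alpha_d\ge1+a$ for noise predictors. What remains is a convex problem in one variable. Below, any fixed number of noise predictors may be present, and factors $n^{o_{\rm p}(1)}$ are omitted.

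*Model* 1. Let $m$ be a polynomial of degree $p\ge1$ in $x_1$. Then $F=\sum_{k\ge0}\{1+(p-k)\alpha_1\}_+$, which attains its minimum $2p+1$ exactly when $1/(p+1)\le\alpha_1\le1/p$. Hence $\hat\lambda_1$ lies between $n^{-1/(2p)}$ and $n^{-1/(2p+2)}$.

*Model* 2. Let $m$ be linear, with $s\ge2$ important predictors. The slope of $F$ in $a$ is at most $1-s(s+1)/2<0$ for $a<1$, and equals 1 for $a>1$. Hence $\hat\tau=n^{1/2}$. Important predictors have $\hat\lambda_d=n^{-1/2}$, and noise predictors have $\hat\lambda_d\le n^{-1}$.

*Model* 3. Let $m(x)=x_1+x_2^2$. Then $F=\sum_{k\ge0}(\lfloor k/2\rfloor+1)\{1+(2-k)\alpha_2\}_+$, whose slope changes from $-5$ to $1$ at $\alpha_2=1/2$. Hence $\hat\tau=n^{1/2}$, $\hat\lambda_1=n^{-1/2}$ and $\hat\lambda_2=n^{-1/4}$.

The first simulation model of Wu & Stefanski (2015) has a sinusoidal component in addition to a linear and a quadratic one. Theorem 2 then no longer applies. For designs satisfying Condition A1, Theorem 1 still shows that the log bandwidths of the linear and quadratic predictors have limiting ratio 2.

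## 6. Extension to nonadditive models

Interactions can inflate (5). If $m(x)=x_1x_2$, Proposition 1(ii) forces $\max(\hat p_1,\hat p_2)\ge2$. To deal with this, choose a set $J\subset\{1,\dots,D\}$ and add to (4) the constraints $\lambda_d\ge1$ for $d\in J$. The choice $J=\emptyset$ gives the original estimator.

Let $I=J\cup\{d:p_d=\infty\}$. Let $\mathcal S$ be the finite set of multi-indices $j$ that vanish on $I$ and satisfy $\partial^jm\ne0$.

**Theorem 3.** *Assume Conditions* A1–A4. *For any $J$, Proposition* 1 *remains true, with part* (iii) *restricted to $d\notin I$. Suppose in addition that $m(x)=m_0(x_I)+P(x)$ for some function $m_0$ and some polynomial $P$. Then, for $d\notin I$,*

$$\hat\tau\hat\lambda_d\le r_nn^{o_{\rm p}(1)}\quad(p_d=0),\qquad\qquad\min_{j\in\mathcal S:\,j_d\ge1}\hat\tau\hat\lambda^j=n^{o_{\rm p}(1)}\quad(p_d\ge1).$$

Now let $\tilde p_d$ be the value of (5) from the fit in which $J$ contains every index except $d$.

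**Corollary 1.** *Assume Conditions* A1–A4, *with no further restriction on the form of $m$.*

(i) *With probability tending to one, $\{d:\tilde p_d=0\}$ is the set of noise predictors.*

(ii) *If $p_d=\infty$, then $\tilde p_d\to\infty$ in probability. Otherwise $\tilde p_d$ is bounded in probability.*

(iii) *If $\partial m/\partial x_d$ is a polynomial in $x$, then $\operatorname{pr}(\tilde p_d=p_d)\to1$.*

## 7. Discussion

Under our conditions, the drift of a fitted kernel towards large amplitudes and long bandwidths is informative. The amplitude supplies the scale against which each bandwidth should be read, and in an additive model the two together determine the polynomial degrees.

The results have limits. They are pointwise in $m$ and are proved only for fixed $D$ and global optimizers. The product kernel gives the rate for $q$ variables, so an additive model should be refitted once its structure is known. Convergence in (2) is on a logarithmic scale and may be slow, and we have not studied finite-sample performance. Finally, if $x_d$ enters polynomially with coefficients that are nonpolynomial functions of other predictors, we show only that $\tilde p_d$ is bounded in probability and eventually at least $p_d$.

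## Appendix

*Condition* A1. The density $f$ of $X$ is positive and infinitely differentiable on the closed cube $\mathcal C$.

*Condition* A2. The dimension $D$ and the function $m$ do not depend on $n$. The function $m$ is not identically zero and lies in the Hölder class $C^\beta(\mathcal C)$ for some $\beta>0$.

*Condition* A3. The error is independent of $X$, with mean zero, positive variance and finite fourth moment.

*Condition* A4. The constant in (4) satisfies $q/(2\beta+q)<b<1$.

### Notation

We work throughout with a general set $J$, and with $n$ sufficiently large. Put $\ell=\log n$, and let

$$\operatorname{RSS}(h)=\sum_i\{Y_i-h(X_i)\}^2,\qquad G(g,\lambda)=\log\det(I_n+gK_\lambda).$$

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ refer to the law of $X$. The equivalent norm $\|\cdot\|_2$ refers to the uniform distribution on $\mathcal C$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal C$. Two functions are within $\delta$ if their difference has supremum norm at most $\delta$. Positive constants $c$ and $C$ may change from line to line. They depend only on the model and on quantities declared fixed.

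The reproducing kernel Hilbert space $\mathcal H_\lambda$ of $k_\lambda$ is a tensor product of univariate spaces. For $\lambda=0$ the univariate space consists of the constants. For $\lambda>0$ it consists of the real entire functions $h(x)=e^{-\lambda^2x^2/2}\sum_k\theta_kx^k$ for which

$$\|h\|_\lambda^2=\sum_k\frac{k!\,\theta_k^2}{\lambda^{2k}}=\frac{\lambda^2}{\pi}\iint|h(x+{\rm i}y)|^2e^{-2\lambda^2y^2}dx\,dy=\frac{\lambda}{(2\pi)^{3/2}}\int|\tilde h(\omega)|^2e^{\omega^2/(2\lambda^2)}d\omega \tag{A1}$$

is finite, where $\tilde h$ is the Fourier transform (Steinwart et al., 2006; van der Vaart & van Zanten, 2009). For fixed $j$,

$$|h(z)|\le\|h\|_\lambda e^{\sum_d\lambda_d^2(\operatorname{Im}z_d)^2},\qquad\|\partial^jh\|_\infty\le C\lambda^j\|h\|_\lambda,\qquad\|\partial^jh\|_2^2\le\frac{C\lambda^{2j}}{\Lambda(\lambda)}\|h\|_\lambda^2. \tag{A2}$$

The first two bounds follow from the reproducing property. In one dimension, the third follows from the second if $\lambda\le1$ and from the Fourier formula otherwise, and it then tensorizes.

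We measure effective dimension by

$$\nu(t)=1+\frac{\ell}{\operatorname{arsinh}(\ell^{1/2}/t)},\qquad\nu(0)=1,\qquad N(\lambda)=\prod_d\nu(\lambda_d).$$

The function $\nu$ is increasing, $\nu(st)\le s\nu(t)$ for $s\ge1$, and $\Lambda(\lambda)\le N(\lambda)\le C\ell^D\Lambda(\lambda)$. Also, $\nu(t)$ is bounded if and only if $t\le n^{-c}$ for some $c>0$.

Let $\Delta(z)$ be the distance from $z\in\mathbb C$ to $[-1,1]$. Let $\mathcal E(\kappa,R)$ be the class of entire functions, real on $\mathbb R^D$, such that

$$|H(z)|\le R\exp\Big\{\sum_d\kappa_d^2\Delta(z_d)^2\Big\}\qquad(z\in\mathbb C^D).$$

By (A2), $h\in\mathcal E(\lambda,\|h\|_\lambda)$. A product of members of $\mathcal E(\kappa,R)$ and $\mathcal E(\bar\kappa,\bar R)$ lies in $\mathcal E(\kappa+\bar\kappa,R\bar R)$, and $N(\kappa+\bar\kappa)\le2^DN(\kappa)N(\bar\kappa)$.

Finally, $\mathcal V$ is the collection of tensor product spaces whose $d$th factor consists of all piecewise polynomials of degree less than $k_d$ on $Q_d$ equal intervals. Here $k_d,Q_d\in\{1,2,4,\dots\}$, $k_d\le\ell^2$, and the dimension $\prod_dQ_dk_d$ is at most $\ell^{D+1}n^b$. There are at most $\ell^C$ such spaces. Expansion in Legendre polynomials gives

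$$\|v\|_\infty^2\le\ell^C\dim(V)\|v\|^2\qquad(v\in V\in\mathcal V). \tag{A3}$$

### Three lemmas

**Lemma A1.** *Fix $B\ge1$, and let $\Lambda(\kappa)\le n^b$.*

(a) *There are a space $V\in\mathcal V$ with $\dim V\le CN(\kappa)$ and a linear map $U$ into $V$ such that $\|H-UH\|_\infty\le n^{-B}$ for all $H\in\mathcal E(\kappa,n^B)$.*

(b) *There is $\lambda\ge\kappa$ with $N(\lambda)\le CN(\kappa)$ such that every $H\in\mathcal E(\kappa,n^B)$ with $\|H\|_\infty\le n$ is within $n^{-B}$ of some $h$ with $\|h\|_\lambda\le n^3$.*

(c) *A polynomial of degree at most $t\ge1$ in each variable and of supremum norm at most one lies in $\mathcal E(\bar\kappa,n^D)$, where $N(\bar\kappa)\le Ct^{2D}$.*

(d) *Fix $j$, and suppose that $\kappa^j>0$ and $\|h\|_\kappa\le n^B$. Then $x^jh$ is within $n^{-B}$ of a function whose $\mathcal H_\kappa$ norm is at most $\ell^C\|h\|_\kappa\prod_d\max(1,\kappa_d^{-j_d})$. The constant $1$ is within $n^{-B}$ of a function whose squared $\mathcal H_\kappa$ norm is at most $\ell^C\Lambda(\kappa)$.*

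*Proof.* In (a), (b) and (d) the functions are constant in any coordinate with $\kappa_d=0$, so we ignore such coordinates. Put $\rho_d=\ell^{1/2}/\kappa_d$.

(a) Choose the smallest $Q_d\in\{1,2,4,\dots\}$ with $Q_d\ge2/\rho_d$, and the smallest $k_d$ in the same set with $k_d\ge(2B+D+1)\ell/\log\max(2,\rho_d)$. Then $Q_dk_d\le C\nu(\kappa_d)$. Let $U$ take the Taylor polynomial about the centre of each cell. On the polydisc of radii $\rho_d$ about a centre, $|H|\le n^{B+D}$. Cauchy's estimates bound the error by $2^Dn^{B+D}\sum_d\max(2,\rho_d)^{-k_d}\le n^{-B}$.

(b) We first reduce the factor $n^B$ to $n^2$. Set

$$\vartheta=(B+D)^{-1},\quad u_d=\min(1,\rho_d),\quad t_d=\operatorname{arsinh}(\rho_d/u_d),\quad\rho_d^*=u_d\{\cosh(\vartheta t_d)-1\}.$$

Suppose that $\Delta(z_d)\le\rho_d^*$ for all $d$. Then $z_d=x_d+u_d\cos(\phi_d+{\rm i}s_d)$ for some real $\phi_d$, some $s_d\in[0,\vartheta t_d]$, and some $x_d$ with $[x_d-u_d,x_d+u_d]\subset[-1,1]$.

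Evaluate $H$ at the point with coordinates $x_d+u_d\cos(\phi_d+\zeta s_d/\vartheta)$. The resulting entire function of $\zeta$ is bounded by $n$ on the real line. It is bounded by $n^{B+D}$ on the strip $0\le\operatorname{Im}\zeta\le1$, because there the $d$th coordinate is at distance at most $u_d\sinh t_d=\rho_d$ from $[-1,1]$. The three-lines theorem at $\zeta={\rm i}\vartheta$ gives $|H(z)|\le n^2$.

For all other $z$ we use the original bound. It follows that $H\in\mathcal E(\kappa^*,n^2)$, where $\kappa_d^{*2}=\kappa_d^2+B\ell/\rho_d^{*2}$. Since $t_d\ge\operatorname{arsinh}1$ and

$$\operatorname{arsinh}(\cosh s-1)\ge c\min(s,s^2)\qquad(s>0), \tag{A4}$$

we have $\operatorname{arsinh}\rho_d^*\ge c\operatorname{arsinh}\rho_d$. Thus $N(\kappa^*)\le CN(\kappa)$.

Next we apply a cutoff. Let $\omega_d=C_1\kappa_d^*$ and $v_d=\{(2B+4)\ell\}^{1/2}/\omega_d$. With $\varphi$ the standard normal density, define

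$$\chi_d(z)=\omega_d\int_{-1-v_d}^{1+v_d}\varphi\{\omega_d(z-t)\}\,dt,\qquad h(z)=H(z)\prod_d\chi_d(z_d).$$

On $[-1,1]$ we have $|1-\chi_d|\le n^{-B-2}$, so $h$ is within $n^{-B}$ of $H$. Write $z_d=x_d+{\rm i}y_d$ and $\xi_d=(|x_d|-1-v_d)_+$. Then

$$|\chi_d(z_d)|\le\exp\{\omega_d^2(y_d^2-\xi_d^2)/2\},\qquad\Delta(z_d)^2\le y_d^2+2v_d^2+2\xi_d^2.$$

For a large enough constant $C_1$, therefore, $|h(z)|\le n^{9/4}\prod_d\exp(\omega_d^2y_d^2-\omega_d^2\xi_d^2/4)$. With $\lambda=2\omega$, the double integral in (A1) gives

$$\|h\|_\lambda^2\le Cn^{9/2}\prod_d(\omega_d+\ell^{1/2})\le n^6.$$

(c) Bernstein's inequality for ellipses bounds the polynomial by $\prod_d\exp[t\operatorname{arcosh}\{1+\Delta(z_d)\}]$. Let $\rho=\cosh(\ell/t)-1$. Concavity gives

$$t\operatorname{arcosh}(1+\Delta)\le\ell\max(1,\Delta/\rho)\le\ell+\ell\Delta^2/\rho^2.$$

Take $\bar\kappa_d=\ell^{1/2}/\rho$, for which (A4) gives $\nu(\bar\kappa_d)\le Ct^2$.

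(d) Truncate the power series in (A1) at degree $t_d=\lceil C_2(\kappa_d^2+\ell)\rceil$ in coordinate $d$. By the Cauchy–Schwarz inequality, the squared error is at most $\|h\|_\kappa^2$ times the sum over $d$ of the probabilities that a Poisson variable of mean $\kappa_d^2$ exceeds $t_d$. This is at most $n^{-2B}$ for large $C_2$. Multiplying the truncated series by $x^j$ increases its squared norm by at most the factor $\prod_d\{(t_d+j_d)/\kappa_d^2\}^{j_d}$.

To approximate $1$, use the product over $d$ of

$$e^{-\kappa_d^2x_d^2/2}\sum_{k\le t_d}(\kappa_d^2x_d^2/2)^k/k!.$$

The error of each factor is again a Poisson tail, and its squared norm is $\sum_{k\le t_d}4^{-k}\binom{2k}{k}\le Ct_d^{1/2}$. ∎

**Lemma A2.** *Assume Conditions* A1–A4. *There are events of probability tending to one on which the following hold for any fixed $B$ and $c_0>0$, uniformly over $\Lambda(\kappa)\le n^b$ and $H,\bar H\in\mathcal E(\kappa,n^B)$. First,*

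$$\operatorname{RSS}(H)\ge\operatorname{RSS}(m)+n\|H-m\|^2/4-C\ell^{1/2}N(\kappa)-\ell^C. \tag{A5}$$

*Second, if $\|H-m\|\le n^{-c_0}$ and $\|\bar H-m\|\le n^{-c_0}$, then*

$$\operatorname{RSS}(H)-\operatorname{RSS}(\bar H)\le n\|H-m\|^2-n\|\bar H-m\|^2+n\|H-\bar H\|^2/4+C\ell^{1/2}N(\kappa). \tag{A6}$$

*Proof.* For $V\in\mathcal V$, let $m_V$ be the projection of $m$ on $V$ in the norm $\|\cdot\|$. Put $R_V=m-m_V$ and $\gamma_V=\ell^C\{\dim(V)/n\}^{1/2}$, which tends to zero uniformly. We claim that, with probability tending to one, for all $V\in\mathcal V$ and $v\in V$,

$$\Big|n^{-1}\sum_iv(X_i)^2-\|v\|^2\Big|\le\gamma_V\|v\|^2,\qquad\Big|n^{-1}\sum_iR_V(X_i)v(X_i)\Big|\le\gamma_V\|R_V\|\,\|v\|, \tag{A7}$$

$$\Big\{\sum_i\varepsilon_iv(X_i)\Big\}^2\le\ell^{1/2}\dim(V)\sum_iv(X_i)^2,\qquad\operatorname{RSS}(m_V)\ge\operatorname{RSS}(m)+n\|R_V\|^2/2-\ell^C. \tag{A8}$$

The first bound follows from (A3) and the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For an orthonormal system whose sum of squares is at most $R$, that inequality bounds the probability of a relative error exceeding $\gamma\le1$ by $2\dim(V)\exp\{-n\gamma^2/(3R)\}$.

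For the second bound, the squared norm of the linear functional on the left has mean at most $\ell^C\dim(V)\|R_V\|^2/n$, by (A3). We apply Markov's inequality and a union bound over $\mathcal V$.

For the third, condition on the design. The squared length of the projection of the error vector has mean and variance at most $C\dim V$. The failure probability is thus at most $C/(\ell\dim V)$, and $\sum_V1/\dim V\le4^D$.

For the fourth, the Legendre bound applied on each cell gives $\|m_V\|_\infty\le\ell^C$. Hence $\operatorname{RSS}(m_V)-\operatorname{RSS}(m)$ has mean $n\|R_V\|^2$ and variance at most $n\ell^C\|R_V\|^2$, and Chebyshev's inequality with a union bound suffices. We also include in the event the bounds $\sum_iY_i^2\le Cn$ and $\operatorname{RSS}(m)\ge cn$.

By Lemma A1(a), applied with $B+3$, we may replace $H$ and $\bar H$ by $v,\bar v\in V$ with a total error of at most one. Writing $e=v-m_V$, we have

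$$\operatorname{RSS}(v)-\operatorname{RSS}(m_V)\ge\tfrac12\sum_ie(X_i)^2-2\ell^{1/2}\dim V-2n\gamma_V\|R_V\|\,\|e\|.$$

Together with (A7), (A8) and $\|v-m\|^2=\|e\|^2+\|R_V\|^2$, this proves (A5). Next,

$$\operatorname{RSS}(v)-\operatorname{RSS}(\bar v)=\sum_i(v-\bar v)(X_i)\{(v+\bar v-2m_V-2R_V)(X_i)-2\varepsilon_i\}.$$

This differs from $n\|v-m\|^2-n\|\bar v-m\|^2$ by at most

$$C(n\dim V)^{1/2}(\ell^Cn^{-c_0}+\ell^{1/4})\|v-\bar v\|,$$

and (A6) follows. ∎

For scalar $\lambda$, let $\mu_0(\lambda)\ge\mu_1(\lambda)\ge\cdots$ be the eigenvalues of $k_\lambda$ under the uniform distribution on $[-1,1]$. In several variables, put $\mu_j(\lambda)=\prod_d\mu_{j_d}(\lambda_d)$. Part (c) below is the familiar flat-limit scaling (Barthelmé & Usevich, 2021).

**Lemma A3.** *On the events of Lemma* A2, *the following hold uniformly over* (4).

(a) *At most $CN(\lambda)$ of the $\mu_j(\lambda)$ exceed $n^{-D-9}$, and*

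$$G(g,\lambda)=\sum_j\log_+\{ng\mu_j(\lambda)\}+O\{N(\lambda)\}\le C\ell N(\lambda).$$

(b) *For fixed $\eta\in(0,1)$, at least $cN(\lambda)$ of the $\mu_j(\lambda)$ are at least $n^{-\eta}/\Lambda(\lambda)$.*

(c) *For scalar $\lambda\le1$ and fixed $k$, $c\lambda^{2k}\le\mu_k(\lambda)\le C\lambda^{2k}$.*

*Proof.* (a) On $\mathcal H_\lambda$, the quadratic forms $\sum_ih(X_i)^2$ and $n\|h\|_2^2$ have as nonzero eigenvalues those of $K_\lambda$ and the nonzero $n\mu_j(\lambda)$, respectively. Choose $U$ in Lemma A1(a) so that $\|h-Uh\|_\infty\le n^{-D-9}\|h\|_\lambda$.

The two forms evaluated at $h-Uh$ then have trace at most $n^{-2D-17}$. In particular, the $\mu_j$ other than the largest $\dim V$ sum to at most $n^{-2D-18}$. By (A7), the two forms evaluated at $Uh$ agree up to constant factors.

For nonnegative operators, $\log\det(1+S+T)\le\log\det(1+S)+\operatorname{tr}T$. Therefore

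$$\sum_j\log(1+cng\mu_j)-1\le G(g,\lambda)\le\sum_j\log(1+Cng\mu_j)+1,$$

which implies (a).

(b) and (c). It suffices to treat $D=1$. Restrict (A1) to series of degree at most $k$. Such polynomials satisfy $\sum_i\theta_i^2\le C^k\|\sum_i\theta_ix^i\|_2^2$, so the min-max principle gives

$$\mu_k(\lambda)\ge e^{-\lambda^2}C^{-k}\min_{i\le k}\lambda^{2i}/i!.$$

This proves the lower bound in (c). The upper bound follows from Taylor's theorem and (A2). If $\lambda^2\le\eta\ell/2$, the same display gives $\mu_k\ge n^{-\eta}$ for $0\le k\le c\{\nu(\lambda)-1\}$, proving (b) in this case.

If $\lambda^2>\eta\ell/2$, consider the span of the first $k+1$ Dirichlet eigenfunctions of $[-1,1]$, extended by zero. Each function $u$ in this span has $\|u'\|_2\le(k+1)\pi\|u\|_2/2$. Hence at least three quarters of $\int|\tilde u|^2$ lies in $|\omega|\le(k+1)\pi$. The kernel has spectral density $\varphi(\omega/\lambda)/\lambda$, so

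$$\mu_k(\lambda)\ge c\lambda^{-1}\exp\{-\pi^2(k+1)^2/(2\lambda^2)\}.$$

This is at least $n^{-\eta}/(1+\lambda)$ for $k+1\le c\lambda\ell^{1/2}$, and in this range of $\lambda$ we have $\nu(\lambda)\le C\lambda\ell^{1/2}$. ∎

### Proof of Proposition 1(i) and (ii)

Put $\hat N=N(\hat\lambda)$, $\hat\Lambda=\Lambda(\hat\lambda)$ and $\hat G=w(\hat g)G(\hat g,\hat\lambda)$. The quadratic form in (3) equals $\min_h\{\operatorname{RSS}(h)+\|h\|_\lambda^2/g\}$, with $0/0=0$, and the posterior mean attains the minimum. Holding $\sigma$ at $\hat\sigma$, we obtain, for every admissible $(g,\lambda)$ and $h\in\mathcal H_\lambda$,

$$\hat\sigma^2\hat G+\operatorname{RSS}(\hat m)+\|\hat m\|_{\hat\lambda}^2/\hat g\le\hat\sigma^2w(g)G(g,\lambda)+\operatorname{RSS}(h)+\|h\|_\lambda^2/g. \tag{A9}$$

Minimization over $\sigma$ gives

$$n\hat\sigma^2=\operatorname{RSS}(\hat m)+\|\hat m\|_{\hat\lambda}^2/\hat g\le\sum_iY_i^2.$$

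Thus $\hat m\in\mathcal E(\hat\lambda,n^{D+8})$, and with (A5) we get $c\le\hat\sigma\le C$.

Fix $B\ge3$. Suppose that $N(\kappa)\le n^b/\ell$, that $\kappa_d\ge1$ on $J$, and that $H\in\mathcal E(\kappa,n^B)$ has $\|H\|\le C$. Lemma A1(a) and (A3) give $\|H\|_\infty\le n$. Taking $h$ and $\lambda$ from Lemma A1(b) and $g=n^6$ in (A9) yields

$$\hat\sigma^2\hat G+\operatorname{RSS}(\hat m)+\|\hat m\|_{\hat\lambda}^2/\hat g\le\operatorname{RSS}(H)+C\ell N(\kappa). \tag{A10}$$

The function $m$ is a polynomial in the variables of finite degree, with coefficients that are $C^\beta$ functions of the other $q$ variables. Extend each coefficient to a compactly supported $C^\beta$ function on $\mathbb R^q$. Convolve it, at scale $\Omega^{-1}=n^{-1/(2\beta+q)}$, with an even Schwartz kernel whose Fourier transform equals one near zero and vanishes outside $[-1,1]^q$. The smoothed coefficients are bounded and of exponential type $\Omega$.

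This produces a nonrandom $H^*\in\mathcal E(\kappa,C)$ within $Cr_n$ of $m$, where $\kappa_d=\Omega$ if $p_d=\infty$ and $\kappa_d=1$ otherwise. Here $N(\kappa)\le C\ell^Dnr_n^2\le n^b/\ell$, by Condition A4. With probability tending to one, $\operatorname{RSS}(H^*)\le\operatorname{RSS}(m)+\ell nr_n^2$. We add this to the event of Lemma A2. All remaining arguments are deterministic on the resulting event.

Combining (A5) and (A10),

$$\hat\sigma^2\hat G+n\|\hat m-m\|^2/4\le\ell^Cnr_n^2+C\ell^{1/2}\hat N. \tag{A11}$$

The right side is at most $\ell^Cn^b$, so $\|\hat m-m\|\to0$. If $\partial^jm\ne0$, integration against a smooth test function gives $\|\partial^j\hat m\|_2\ge c$. Hence, by (A2),

$$\hat\lambda^{2j}\|\hat m\|_{\hat\lambda}^2\ge c\hat\Lambda. \tag{A12}$$

If $\hat g\le1$, use $(2\hat g,\hat\lambda,\hat m)$ in (A9). Lemma A3(a) gives $\|\hat m\|_{\hat\lambda}^2/\hat g\le C\hat N$, and (A12) with $j=0$ gives $\hat g\ge c\ell^{-D}$. In every case, therefore, $n\hat g/\hat\Lambda\ge n^{(1-b)/2}$. Lemma A3(b) now yields

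$$G(\hat g,\hat\lambda)\ge c\ell\hat N. \tag{A13}$$

The last term of (A11) can thus be absorbed on the left. This proves (i), and also $\hat N\le\ell^Cnr_n^2$.

We may now take $H=\hat m$ in (A10). With (A12) and (A13), this gives

$$w(\hat g)\le C,\qquad\|\hat m\|_{\hat\lambda}^2\le C\hat g\ell\hat N,\qquad\hat g\hat\lambda^{2j}\ge c\ell^{-D-1}\quad(\partial^jm\ne0), \tag{A14}$$

which proves (ii). ∎

Since $\hat g<n^{D+7}$, and since $j_d$ can be arbitrarily large in (A14) when $p_d=\infty$, we also have

$$\hat\lambda_d\ge n^{-o(1)}\qquad(d\in I). \tag{A15}$$

### Removing spurious dependence

With dependent predictors, $\hat m$ could use one variable to compensate for its bias in another. The next result shows that the gain from doing so is small compared with (A13). Write $x=(x',x'')$ and $\lambda=(\lambda',\lambda'')$, where the first block consists of the coordinates in $I$.

**Proposition A1.** *Assume Conditions* A1–A4. *Fix a polynomial $P$ and a finite-dimensional space $\mathcal L$ of polynomials in $x''$ such that $(m-P)(x',\cdot)\in\mathcal L$ for every $x'$. Let $\{e_l\}$ be a basis of $\mathcal L$, orthonormal under the uniform distribution. For every fixed $\eta>0$, on the event above, there is a function*

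$$H(x)=P(x)+\sum_{l,k}e_l(x'')(x')^k\{h_{lk}(x')+c_{lk}\}, \tag{A16}$$

*where $k$ ranges over a fixed finite set, such that $\|h_{lk}\|_{\hat\lambda'}\le C\|\hat m\|_{\hat\lambda}$, $|c_{lk}|\le C$, $\|H\|\le C$ and*

$$\operatorname{RSS}(H)\le\operatorname{RSS}(\hat m)+\eta\ell\hat N.$$

*Proof.* Let $\mathcal M$ be the space of square integrable functions that lie in $\mathcal L$ for each $x'$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections on $\mathcal M$ for $\|\cdot\|$ and $\|\cdot\|_2$. Put

$$u=\hat m-P,\qquad\delta=u-\Pi_0u,\qquad W=n^{1/2}\|u-\Pi u\|.$$

Then $\Pi u=\Pi_0u+\Pi\delta$ and $W\le n^{1/2}\|\hat m-m\|$. Equivalence of the norms gives $n^{1/2}\|\delta\|\le CW$.

Let $dy$ denote the uniform distribution of the second block. We have

$$\Pi\delta(x)=\sum_le_l(x'')\int\psi_l(x',y)\delta(x',y)\,dy,$$

where $\psi_l(x',y)=\sum_{l'}\{\Sigma(x')^{-1}\}_{ll'}e_{l'}(y)f(x',y)$ and $\Sigma_{ll'}(x')=\int e_l(y)e_{l'}(y)f(x',y)\,dy$.

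By Condition A1, $\psi_l$ is infinitely differentiable. Its expansion $\psi_l(x',y)=\sum_kT_k(x')\psi_{lk}(y)$ in tensor Chebyshev polynomials therefore satisfies $\|\psi_{lk}\|_\infty\le C(1+|k|)^{-s}$ for any fixed $s$. Thus $\Pi\delta=\sum_kz_k$, where

$$z_k(x)=T_k(x')\sum_le_l(x'')\int\psi_{lk}(y)\delta(x',y)\,dy,\qquad n^{1/2}\|z_k\|\le C(1+|k|)^{-s}W.$$

Every section $\hat m(\cdot,y)$ has $\mathcal H_{\hat\lambda'}$ norm at most $\|\hat m\|_{\hat\lambda}$. Each integral defining $z_k$, multiplied by $(1+|k|)^s$, is consequently a sum of two terms. One has $\mathcal H_{\hat\lambda'}$ norm at most $C\|\hat m\|_{\hat\lambda}$, and the other is a polynomial with bounded degree and coefficients. The coefficients of $\Pi_0u$ in the basis $\{e_l\}$ have the same form.

We now use the optimality of $\hat m$ to bound $\langle m-\hat m,z_k\rangle$. Let

$$\phi_k=\frac{n^{1/2}(1+|k|)^sz_k}{C(W+1)},$$

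with $C$ such that $\|\phi_k\|\le1$. By Lemma A1(c), both $\phi_k$ and $\hat m$ lie in a class $\mathcal E(\kappa,n^B)$, where $\kappa\ge\hat\lambda$, $N(\kappa)\le C(1+|k|)^{2D}\hat N$, and $B$ does not depend on $k$. Because $\hat N\le\ell^Cnr_n^2$, Condition A4 provides $c_1>0$, not depending on $s$, such that $N(\kappa)\le n^b/\ell$ whenever $|k|\le n^{c_1}$.

For such $k$, apply (A10) and (A6) to $\hat m+t\phi_k$, with $t=\pm\{\ell N(\kappa)/n\}^{1/2}$. This gives

$$0\le-2nt\langle m-\hat m,\phi_k\rangle+C\ell N(\kappa).$$

Hence

$$n|\langle m-\hat m,z_k\rangle|\le C(1+|k|)^{D-s}(W+1)(\ell\hat N)^{1/2}.$$

For $|k|>n^{c_1}$, the Cauchy–Schwarz inequality bounds the left side by

$$Cn^{1/2}(1+|k|)^{-s}W\le C(1+|k|)^{1/(2c_1)-s}W.$$

Take $s=3D+1/(2c_1)$, so that both bounds are summable. The tail $Z=\sum_{|k|>K}z_k$ then satisfies

$$n^{1/2}\|Z\|\le\eta_KW,\qquad2n|\langle m-\hat m,Z\rangle|\le\eta_K(W+1)(\ell\hat N)^{1/2},$$

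where $\eta_K\to0$ as $K\to\infty$, uniformly in $n$.

Let $H=P+\Pi u-Z$, which has the form (A16). Both $m-P$ and $Z$ lie in $\mathcal M$, and $u-\Pi u$ is orthogonal to $\mathcal M$. Therefore

$$n\|H-\hat m\|^2=W^2+n\|Z\|^2,$$

$$n\|H-m\|^2-n\|\hat m-m\|^2=-W^2+2n\langle m-\hat m,Z\rangle+n\|Z\|^2.$$

For large $K$ we have $\|H-m\|\le3\|\hat m-m\|$, so (A6) applies and gives

$$\operatorname{RSS}(H)-\operatorname{RSS}(\hat m)\le-W^2/2+\eta_K(W+1)(\ell\hat N)^{1/2}+C_K\ell^{1/2}\hat N.$$

The right side is at most $\eta\ell\hat N$ if first $K$ and then $n$ are large enough. ∎

### Proof of Proposition 1(iii)

Apply Proposition A1 with $P=0$, taking for $\mathcal L$ the polynomials of degree at most $p_d$ in each $x_d$ with $d\notin I$. By Lemma A1(c), the resulting $H$ lies in some $\mathcal E(\kappa,n^B)$ with $\kappa'\ge\hat\lambda'$ and $N(\kappa)\le C_\eta N(\hat\lambda')$. From (A10) and (A13),

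$$c\ell\hat N\le\eta\ell\hat N+C_\eta\ell N(\hat\lambda'),$$

where $c$ does not depend on $\eta$. Taking $\eta=c/2$ shows that $\nu(\hat\lambda_d)$ is bounded for $d\notin I$. Hence $\hat\lambda_d\le n^{-c}$ for these $d$. ∎

### Proof of Theorem 3

The first assertion has been proved, since $J$ was arbitrary. For the second, move into $m_0$ every monomial of $P$ that involves only $x'$. Each remaining monomial $(x')^k(x'')^j$ has $j\in\mathcal S$, and also $0\in\mathcal S$.

Let $\xi_n=(D+2)(\log\ell)/\ell$. Call $\alpha=(\alpha_d)_{d\notin I}$ feasible if $\alpha_d\ge\hat\alpha_d$ for all $d\notin I$ and $j^{\rm T}\alpha\le\hat a+\xi_n$ for all $j\in\mathcal S$. By (A14), $(\hat\alpha_d)_{d\notin I}$ is feasible. For feasible $\alpha$, let $\lambda'=\hat\lambda'$ and let $\lambda_d=n^{-\alpha_d/2}$ for $d\notin I$. We claim that, uniformly,

$$G(\hat g,\hat\lambda)\le G(\hat g,\lambda)+o(\ell\hat N). \tag{A17}$$

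Fix a small $\eta>0$, and take $H$ from Proposition A1 with $\mathcal L$ the constants. We approximate each term of (A16) in $\mathcal H_\lambda$ by Lemma A1(d), to within any desired power of $n$. By (A15), multiplication by $(x')^k$ costs only a factor $n^{o(1)}$ in norm.

A term $(x')^kh_{lk}(x')$, multiplied by the approximation to $1$ in the variables $x''$, has an approximation of squared norm at most $n^{o(1)}\|\hat m\|_{\hat\lambda}^2$. A monomial $(x')^k(x'')^j$ with $j\in\mathcal S$ has one of squared norm at most $n^{j^{\rm T}\alpha+o(1)}\hat\Lambda$. By (A14) and feasibility, we obtain $h\in\mathcal H_\lambda$ with

$$\operatorname{RSS}(h)\le\operatorname{RSS}(\hat m)+\eta\ell\hat N+1,\qquad\|h\|_\lambda^2\le n^{o(1)}\hat g\hat N.$$

Put $g=n^\eta\hat g$, which is admissible for small $\eta$ because $w(\hat g)\le C$. Then $\|h\|_\lambda^2/g\le\hat N$. Also $w(g)\le w(\hat g)+C\eta$, so Lemma A3(a) gives

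$$w(g)G(g,\lambda)\le w(\hat g)G(\hat g,\lambda)+C\eta\ell\hat N,$$

with $C$ independent of $\eta$. Substituting in (A9) proves (A17), since $\eta$ was arbitrary.

We next express the determinant in terms of $\alpha$. Define the nonincreasing function

$$\Gamma(u)=\sum_k\log_+\{n^{1+\hat a-u}\mu_k(\hat\lambda')\},$$

where $k$ ranges over multi-indices in the first block. Since $\alpha_d\ge\hat\alpha_d\ge c$, Lemma A3(a) and (c) give

$$G(\hat g,\lambda)=\sum_j\Gamma(j^{\rm T}\alpha)+O(\hat N). \tag{A18}$$

Here $j$ ranges over multi-indices in the second block, and only boundedly many terms are nonzero.

Put $u^*=1+\hat a-(\log\hat\Lambda)/\ell$, and fix $\zeta\in(0,1)$. By Lemma A3(b) and $N(\hat\lambda')\ge c\hat N$, at least $c_\zeta\hat N$ of the $\mu_k(\hat\lambda')$ are at least $n^{-\zeta}/\hat\Lambda$. Thus

$$\Gamma(u)-\Gamma(u+\zeta)\ge c_\zeta\zeta\ell\hat N\qquad(u\le u^*-2\zeta).$$

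If $\hat\alpha_d\le u^*-2\zeta$, increasing $\hat\alpha_d$ by $\zeta$ reduces the sum in (A18) by at least this amount. By (A17), the increased vector cannot be feasible.

Suppose that $p_d=0$. No $j\in\mathcal S$ involves coordinate $d$, so the increased vector is feasible. Therefore $\hat\alpha_d>u^*-2\zeta$, and

$$\hat g\hat\lambda_d^2\le n^{2\zeta-1}\hat\Lambda\le n^{2\zeta}\ell^Cr_n^2.$$

Suppose instead that $p_d\ge1$. Then $\hat\alpha_d\le\hat a+\xi_n$, whereas $u^*\ge\hat a+1-b$. For small $\zeta$ the increased vector must therefore be infeasible. Some $j\in\mathcal S$ with $j_d\ge1$ then satisfies $j^{\rm T}\hat\alpha+p_d\zeta>\hat a$, that is, $\hat g\hat\lambda^{2j}<n^{p_d\zeta}$. The matching lower bound is in (A14). As $\zeta$ is arbitrary and $c\le\hat\sigma\le C$, the theorem follows. ∎

### Proofs of Theorem 1 and Corollary 1

For any $J$, Proposition 1(ii) gives $\hat p_d\ge k$ eventually for each fixed $k\le p_d$. Proposition 1(iii) and $\hat g<n^{D+7}$ show that $\hat p_d$ is bounded for $d\notin I$.

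An additive function has the form required by Theorem 3 with $J=\emptyset$. A function for which $\partial m/\partial x_d$ is a polynomial, possibly zero, has this form when $J$ contains every index except $d$. In both cases, for $d\notin I$, the members of $\mathcal S$ that involve coordinate $d$ involve no other coordinate.

If $p_d=0$, Theorem 3 gives $\hat\tau\hat\lambda_d<\epsilon_n$. Since $\hat\lambda_d<1$, the estimated degree is zero.

If $1\le p_d<\infty$, the minimum in Theorem 3 is $\hat\tau\hat\lambda_d^{p_d}$, which is therefore $n^{o(1)}$. Since $\hat\lambda_d\le n^{-c}$, this proves (2). It also gives $\hat\tau\hat\lambda_d^{p_d+1}\le n^{-c/2}<\epsilon_n$, so the estimated degree is $p_d$. ∎

### Proof of Theorem 2

The feasible set of (6) is nonempty, and the constraint for $j=0$ gives $a\ge0$. On this set $F$ is continuous, with $F\ge1+a$ and $F\ge1/(2\alpha_d)$ for every $d$. Its sublevel sets are therefore compact, and a solution exists.

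Every solution has $a\le D$. To see this we use an averaging argument for lattice simplices, also found in Zhai (2011). Let $\mathcal Q=\{j:j^{\rm T}\alpha\le1+a\}$, and let $\bar v$ be the mean of $j^{\rm T}\alpha$ over $\mathcal Q$. Reversing each line of $\mathcal Q$ parallel to axis $d$ shows that the mean of $j_d\alpha_d$ is at most $1+a-\bar v$. Summing over $d$ gives $\bar v\le D(1+a)/(D+1)$, which is less than $a$ if $a>D$. In that case, for $\vartheta<1$ close to one, the feasible point $(\vartheta a,\vartheta\alpha)$ has the strictly smaller value $|\mathcal Q|\{1+\vartheta(a-\bar v)\}$.

Here $I=\emptyset$, so $\hat N\le C$. By Lemma A3(a) and (c),

$$G(n^a,n^{-\alpha/2})=\ell F(a,\alpha)+O(1),$$

uniformly when the $\alpha_d$ are bounded away from zero. By Lemma A1(c) and (A6), $\operatorname{RSS}(m)\le\operatorname{RSS}(\hat m)+C\ell^{1/2}$.

Let $(a,\alpha)$ solve (6), and put $\lambda=n^{-\alpha/2}$. Lemma A1(d) provides $h$ within $n^{-2}$ of $m$ with $\|h\|_\lambda^2\le\ell^Cn^a$. For $\eta\in(0,1)$ take $g=n^{a+\eta}$, so that $w(g)=1$. Since $w(\hat g)\ge1$, (A9) gives

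$$F(\hat a,\hat\alpha)\le F(a+\eta,\alpha)+o(1).$$

The estimates $(\hat a,\hat\alpha)$ lie in the compact set $[-1,D+7]\times[c,\infty]^D$, on which $F$ is continuous. Every limit point is feasible for (6) by (A14), and is a solution because $\eta$ is arbitrary. ∎

## References

Barthelmé S, Amblard P-O, Tremblay N, Usevich K. Gaussian process regression in the flat limit. Ann. Statist. 2023; 51:2471–505.

Barthelmé S, Usevich K. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl. 2021; 42:17–57.

Bhattacharya A, Pati D, Dunson D. Anisotropic function estimation using multi-bandwidth Gaussian processes. Ann. Statist. 2014; 42:352–81.

Cai J. Sparsity by default: The theory and practice of ARD in Gaussian process regression for variable selection. 2026; arXiv:2609.33550.

Driscoll TA, Fornberg B. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl. 2002; 43:413–22.

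Hall P, Li Q, Racine JS. Nonparametric estimation of regression functions in the presence of irrelevant regressors. Rev. Econ. Statist. 2007; 89:784–9.

Huang J, Wei F, Ma S. Semiparametric regression pursuit. Statist. Sinica. 2012; 22:1403–26.

Jiang S, Tokdar ST. Variable selection consistency of Gaussian process regression. Ann. Statist. 2021; 49:2491–505.

Karvonen T, Oates CJ. Maximum likelihood estimation in Gaussian process regression is ill-posed. J. Mach. Learn. Res. 2023; 24(120):1–47.

MacKay DJC. Bayesian nonlinear modeling for the prediction competition. ASHRAE Trans. 1994; 100:1053–62.

Neal RM. Bayesian Learning for Neural Networks. Springer; New York: 1996.

Paananen T, Piironen J, Andersen MR, Vehtari A. Variable selection for Gaussian processes via sensitivity analysis of the posterior predictive distribution. Proc. 22nd Int. Conf. Artif. Intel. Statist. 2019; arXiv:1712.08048.

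Piironen J, Vehtari A. Projection predictive model selection for Gaussian processes. Proc. IEEE 26th Int. Workshop Mach. Learn. Signal Process. 2016:1–6.

Pramanick S, Karvonen T. Lengthscale estimation for the Gaussian kernel and deterministic response functions. 2026; arXiv:2611.13930.

Rasmussen CE, Williams CKI. Gaussian Processes for Machine Learning. MIT Press; Cambridge, Massachusetts: 2006.

Stefanski LA, Wu Y, White K. Variable selection in nonparametric classification via measurement error model selection likelihoods. J. Am. Statist. Assoc. 2014; 109:574–89.

Steinwart I, Hush D, Scovel C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Info. Theory. 2006; 52:4635–43.

Tropp JA. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 2012; 12:389–434.

van der Vaart AW, van Zanten JH. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. Ann. Statist. 2009; 37:2655–75.

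Wu Y, Stefanski LA. Automatic structure recovery for additive models. Biometrika. 2015; 102:381–95.

Xu W, Stein ML. Maximum likelihood estimation for a smooth Gaussian random field model. SIAM/ASA J. Uncertain. Quantif. 2017; 5:138–75.

Zhai A. An asymptotic result concerning a question of Wilf. 2011; arXiv:1111.2779.

Zhang HH, Cheng G, Liu Y. Linear or nonlinear? Automatic structure discovery for partially linear models. J. Am. Statist. Assoc. 2011; 106:1099–112.
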